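\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb R}\newcommand{\Z}{\mathbb Z}\newcommand{\F}{\mathbb F}
\newcommand{\E}{\mathbf E}\newcommand{\D}{\mathcal D}\newcommand{\eps}{\epsilon}
\newcommand{\x}{\mathbf x}\newcommand{\bv}{\mathbf v}\newcommand{\bu}{\mathbf u}
\newcommand{\w}{\mathbf w}\newcommand{\s}{\mathbf s}\newcommand{\ba}{\mathbf a}
\newcommand{\bc}{\mathbf c}\newcommand{\g}{\mathbf g}\newcommand{\e}{\mathbf e}
\newcommand{\X}{\mathbf X}\newcommand{\bO}{\mathbf O}\newcommand{\tO}{\widetilde O}
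\newcommand{\Stab}{\mathrm{Stab}}\newcommand{\Dec}{\mathrm{Dec}}
\newcommand{\poly}{\mathrm{poly}}\newcommand{\sign}{\mathrm{sign}}
\newcommand{\lo}{\mathrm{low}}\newcommand{\hi}{\mathrm{high}}

\title{Near-Optimal Cryptographic Lower Bounds for Learning Gaussian Single-Index Models with Random Classification Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study how many samples a polynomial-time algorithm needs to learn a Gaussian single-index model with Random Classification Noise. We prove a lower bound that holds against all efficient algorithms and for every link function of polynomially bounded variation. It assumes the exponential hardness of circular LWE, the problem underlying fully homomorphic encryption. For halfspaces in $\R^d$ and inverse-polynomial excess error $\eps\le d^{-1/2}$, the bound is $d^{1-\delta}/\eps^2$ for every $\delta>0$. This matches the $\tO(d/\eps^2)$ algorithm of Diakonikolas, Diakonikolas, Kane, Wang and Zarifis, while $\tO(d/\eps)$ samples suffice information-theoretically. Their lower bound was about $\sqrt d/\eps^2$, and applied to Statistical Query (SQ) algorithms and low-degree tests.

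Our reduction also gives a converse to Kearns' theorem: any efficiently computable Gaussian multi-index model that a noise-tolerant algorithm detects in time $T$ can be detected with $T^{O(\log\log T)}$ statistical queries. Our hard instances have noise rate tending to $1/2$. For the sample lower bound, an inverse-polylogarithmic distance from $1/2$ suffices.
\end{abstract}

\section{Introduction}

A single-index model is a function $\x\mapsto F(\bv\cdot\x)$, where $\bv\in\R^d$ is an unknown unit vector and $F:\R\to[-1,1]$ is a link function. The link $F(z)=\sign(z-t)$ gives the class of halfspaces. We consider learning these models from standard Gaussian examples under Random Classification Noise (RCN)~\cite{AL88}, which flips each label independently with probability $\eta<1/2$. As usual in this model, an efficient learner should handle every $\eta$ at a cost polynomial in $1/(1-2\eta)$.

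\paragraph{The Price of Efficiency under RCN.}
Kearns~\cite{Kea98} showed that every Statistical Query (SQ) algorithm tolerates RCN. Lower bounds in the SQ model have since become the standard evidence that a noisy learning problem is hard. Halfspaces are a basic example. They can be learned to error $\eta+\eps$ from $\tO(d/((1-2\eta)\eps))$ samples. Diakonikolas, Diakonikolas, Kane, Wang and Zarifis~\cite{DDKWZ23} gave an efficient algorithm with $\tO(d/\eps^2)$ samples, and an SQ lower bound of about $\sqrt d/\eps^2$. They left three questions: to close the gap of $\sqrt d$, to prove a matching bound by a reduction from a cryptographic assumption, and to understand such tradeoffs for other problems with random label noise.

An SQ lower bound does not constrain general algorithms, and it is sometimes beaten~\cite{BKW03,SZB21}. We therefore ask:
\begin{center}
{\em Do the information-computation gaps predicted under RCN hold for all efficient algorithms,\\ for every link function, and with the right dependence on the dimension?}
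\end{center}
We give one reduction that applies to all links when the noise is high. For halfspaces it determines the sample complexity of efficient learning up to a factor $d^\delta$.

\subsection{Our Results}

For $f:\R^d\to\R$, let $\D[f]$ be the law of $(\x,y)$, where $\x\sim\mathcal N(\mathbf 0,\mathbf I)$ and $y\in\{\pm1\}$ has conditional mean $f(\x)$, clipped to $[-1,1]$.

\begin{definition}[Single-Index Models with RCN]
Let $F:\R\to[-1,1]$ and $\beta=1-2\eta$ be known, and let $\bv$ be a uniformly random unit vector. Given samples from $\D[\beta F(\bv\cdot\x)]$, the goal is to output a unit vector $\widehat\bv$ with large overlap $|\widehat\bv\cdot\bv|$.
\end{definition}

Our bound is stated in terms of the pairwise correlation that also drives SQ lower bounds.

\begin{definition}[Noise Stability]
For $F:\R^r\to[-1,1]$ and $\rho$-correlated standard Gaussians $\mathbf z,\mathbf z'$, let
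$\Stab_\rho(F)=\mathrm{Cov}(F(\mathbf z),F(\mathbf z'))=\sum_{k\ge1}\rho^k\|F^{=k}\|_2^2$,
where $F^{=k}$ is the degree-$k$ part of the Hermite expansion of $F$.
\end{definition}

\paragraph{Basics on Circular LWE.}
Let $q$ be the least prime above $n^4$, $w=\lceil\log_2q\rceil$, $N=(n+1)w$, and $\mathbf G=\mathbf I_{n+1}\otimes(1,2,\dots,2^{w-1})$. The key $\s\in\Z_q^n$ is uniform, with bits $\s[1],\dots,\s[nw]$. An \emph{LWE vector} is $(\ba,\ba\cdot\s+e)\in\Z_q^{n+1}$, where $\ba$ is uniform and $e$ is a rounded centered Gaussian of variance $n$~\cite{Reg09}. A \emph{real instance} consists of the matrices
\[
\mathbf P\in\Z_q^{(n+1)\times2N},\qquad \mathbf C_\ell=\mathbf A_\ell+\s[\ell]\,\mathbf G\in\Z_q^{(n+1)\times N}\quad(\ell\le nw),
\]
where the columns of $\mathbf P$ and of the $\mathbf A_\ell$ are independent LWE vectors. A \emph{uniform instance} consists of uniformly random matrices of the same sizes.

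\begin{assumption}[Exponential Circular LWE]\label{ass}
There is $c>0$ such that, for all large $n$, no circuit of size $2^{cn}$ distinguishes real from uniform instances with advantage $1/10$.
\end{assumption}

A real instance is a public key of the Gentry--Sahai--Waters scheme~\cite{GSW13} together with an encryption of its own secret key. Such data are published whenever the scheme is bootstrapped~\cite{Gen09}; see~\cite{MV24} for a study of these assumptions. To our knowledge, the best attacks ignore the circularity and take time $2^{\Theta(n)}$.

\begin{theorem}[Main Result]\label{thm:main}
Suppose Assumption~\ref{ass} holds. For all $A\ge1$ and $\delta,\rho\in(0,1)$ there is $C$ such that the following holds for large $d$. Let $F:\R\to[-1,1]$ have total variation at most $d^A$, let $0<\beta\le(\log d)^{-C}$, and put $\sigma=\beta^2\,\Stab_\rho(F)$. Any algorithm that runs in time $d^A$ and achieves overlap $d^{-\delta/20}$ with probability $1/2$ uses at least
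\[
d^{-\delta}\cdot\frac{\min\{d,1/\sigma\}}{\sigma}
\]
samples. In particular, it uses $d^{1-\delta}/\sigma$ samples when $\sigma\le1/d$.
\end{theorem}

For comparison, the average of $y\x$ over $O(d/(\beta^2\|F^{=1}\|_2^2))$ samples has constant overlap with $\bv$. So for $\sigma\le1/d$ this simple estimator is nearly optimal whenever the first term of $\Stab_\rho(F)$ dominates. Since $\rho$ is an arbitrarily small constant, the theorem says that efficient algorithms gain nothing from Hermite weight of degree $\Omega(\log d)$. A halfspace whose minority label has probability $p=1/\poly(d)$ has almost all of its variance there. We call such a halfspace $p$-biased.

\begin{corollary}[Halfspaces]\label{cor:half}
Suppose Assumption~\ref{ass} holds. For all $A\ge1$ and $\delta\in(0,1)$ there is $C$ such that the following holds for large $d$. Let $d^{-A}\le p\le d^{-1/2}$, $0<1-2\eta\le(\log d)^{-C}$, and $\eps=(1-2\eta)p/10$. Any algorithm, proper or not, that runs in time $d^A$ and learns $p$-biased Gaussian halfspaces with RCN to error $\eta+\eps$ with probability $2/3$ uses at least $d^{1-\delta}/\eps^2$ samples.
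\end{corollary}

Thus the algorithm of~\cite{DDKWZ23} has the optimal exponents of both $d$ and $1/\eps$. At $1-2\eta=(\log d)^{-C}$, the same instances can be learned inefficiently from $\tO(d/\eps)$ samples.

Our second theorem allows many hidden directions. To \emph{detect} $F:\R^r\to[-1,1]$ is to distinguish $\D[\beta F(\mathbf U\x)]$ from $\D[\beta\E F]$, with success probability $2/3$ in each case. Here $\mathbf U$ is an unknown $r\times d$ matrix with orthonormal rows.

\begin{theorem}[Converse to Kearns' Theorem]\label{thm:kearns}
Suppose Assumption~\ref{ass} holds. Fix $A\ge1$, and let $r\le\sqrt d$ and $d\le T\le2^{d^{o(1)}}$. Let $F:\R^r\to[-1,1]$ be computable to any Gaussian $L^1$ error $\xi\in(0,1)$ by a circuit of size $(T/\xi)^A$. If $F$ can be detected in time $(T/\beta)^A$ for every $\beta$, then for large $d$,
\[
\sum_{1\le i\le k}\|F^{=i}\|_2^2\ge T^{-2A}/2\qquad\text{for some } k=O\Big(\frac{\log T\log\log T}{\log d}\Big).
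\]
Consequently, $F$ can be detected by $T^{O(\log\log T)}$ statistical queries of tolerance $\beta T^{-O(\log\log T)}$.
\end{theorem}

We give one application. In the Massart model, the flip probability may depend on $\x$ and is only required to be at most $\eta$. The following nearly matches the SQ lower bound of~\cite{DKKTZ22}.

\begin{corollary}[Massart Halfspaces]\label{cor:massart}
Under Assumption~\ref{ass}, any algorithm that learns $(1/d)$-biased Gaussian halfspaces with Massart noise to error $\mathrm{opt}+\eps$ in time $T(d)\,\poly(1/\eps,1/(1-2\eta))$ has $T(d)\ge d^{\Omega(\log d/\log\log d)}$.
\end{corollary}

These results have two limitations. The noise rate must tend to $1/2$, so we do not rule out an algorithm designed for one fixed rate, such as the rate $\eta=1/3$ in the SQ bound of~\cite{DDKWZ23}. Also, Assumption~\ref{ass} is not known to follow from the hardness of plain LWE.

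\subsection{Our Techniques}

We write $\bv\cdot\x$ as a normalized sum of $K$ independent Gaussians and split $F(\bv\cdot\x)$ into three parts. These are the linear part, the other terms involving fewer than $L$ summands, and the terms involving at least $L$ summands. Both $K$ and $L$ are $O(\log\log d)$. As $\D[f]$ is affine in $f$, we may assign each example at random to one part. Each part is then produced in a different way.

\paragraph{High-Degree Part.}
We encode $\s$ into $K$ short shares, any $L$ of which determine it. An example is a table with $K$ rows and one column for each possible value of a share. The hidden direction is supported on the $K$ cells indexed by the true shares. The reduction does not know these cells, but it can compute an \emph{encryption} of the correct label homomorphically. Decryption is a sum of $L$ terms, each depending on a single share. In every cell we use the corresponding term to decide whether to resample that cell. This turns the encrypted label into a public one, whose mean is exactly proportional to the high-degree part.

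\paragraph{Low-Degree Part.}
Omitting the rest of $F$ goes unnoticed for about $1/\sigma$ samples, which is enough for Theorem~\ref{thm:kearns}. The difficulty in Theorem~\ref{thm:main} is the extra factor of $d$. With $d^{1-\delta}/\sigma$ samples, the omitted terms carry about $d^{1-\delta}$ bits of information on $\bv$, while the whole key has only polylogarithmic length.

Our solution is to give these examples pure-noise labels and to choose $\bv$ \emph{afterwards}. Each cell has nearly $d$ dimensions, so the subspace selected by the key contains directions that fit the noise as well as a planted direction would. The posterior over these directions can be sampled by Langevin dynamics. We run this sampler under encryption and use its output in the high-degree part.

\paragraph{Linear Part.}
The last step needs the linear part to be absent, since that part can be detected with $\sqrt d/\sigma$ samples. Examples carrying only a linear term reveal just one projection of $\bv$, so the reduction can generate them itself. Revealing that projection creates a new and weaker linear term. We remove it with fresh examples, and $O(1/\delta)$ rounds suffice.

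\subsection{Related and Prior Work}

Moment matching as a source of SQ lower bounds is due to~\cite{DKS17}. For single-index models, computational thresholds have been predicted through message passing~\cite{BKMMZ19} and through SQ and low-degree bounds~\cite{DPLB24}. For biased halfspaces, \cite{MMV26} shows that the gap of~\cite{DDKWZ23} disappears when the noise decays away from the boundary.

Lattice reductions to Gaussian learning problems have mostly used continuous LWE~\cite{BRST21,GVV22}. They give hardness for periodic links~\cite{SZB21} and for agnostic learning~\cite{DKR23,HJ26}, where the reduction may choose the label function. The Massart hardness of~\cite{DKMR22} also chooses the marginal. In our setting, both are prescribed. Many other statistical gaps have been derived from variants of planted clique~\cite{BB20}.

Several of our ingredients are known. Treating decryption as the target concept is the approach of~\cite{KS09}. Vardi~\cite{Var26} tabulates the contribution of every possible key block to prove distribution-free hardness for juntas, and our tables are of the same kind. We combine them with polynomial secret sharing~\cite{Sha79}, as in threshold decryption~\cite{BD10}. Lemma~\ref{lem:fhe} follows~\cite{Gen09,GSW13,BV14,CGGI16} and the sanitization method of Ducas and Stehl\'e~\cite{DS16}. Exchanging a planted solution for a posterior sample is known as quiet planting~\cite{AC08,KZ09}. Our treatment of the linear part resembles Bolthausen's conditioning~\cite{Bol14}.

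\subsection{Preliminaries}\label{sec:prelim}

Norms of functions are taken under the Gaussian measure. We write $F=\sum_k\widehat F(k)h_k$ in the orthonormal Hermite basis, and $U_\tau F=\sum_k\tau^k\widehat F(k)h_k$. Equivalently, $U_\tau F(z)=\E_g F(\tau z+\sqrt{1-\tau^2}g)$. We use two forms of hypercontractivity~\cite{OD14}. First, $\|F\|_4^2\le\sum_k3^k\widehat F(k)^2$. Second, two $\rho$-correlated Gaussians both lie in a given set of measure $p$ with probability at most $p^{2/(1+\rho)}$.

For a function $G$ of independent variables $\omega_1,\dots,\omega_K$, let $E_j$ denote averaging over $\omega_j$. The Efron--Stein components of $G$ are $G_S=\prod_{j\in S}(I-E_j)\prod_{j\notin S}E_jG$. We write
\[
G=G_\emptyset+G^{\lo}+G^{\hi},\qquad G^{\lo}=\sum_{0<|S|<L}G_S,\qquad G^{\hi}=\sum_{|S|\ge L}G_S .
\]

``Close'' refers to total variation distance, and ``negligible'' means $d^{-\omega(1)}$. If $|f|,|f'|\le1/2$ outside a set of measure $\xi$, then $\D[f]$ and $\D[f']$ have squared Hellinger distance $O(\|f-f'\|_2^2+\xi)$. If two laws have squared Hellinger distance $\alpha$, then their $m$-fold products are $O(\sqrt{m\alpha})$-close.

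An algorithm of time $T$ is a randomized Boolean circuit of size $T$, which may depend on $F$ and $\beta$. It reads at most $T$ bits of its samples, and any hypothesis it outputs can be evaluated in time $T$. We describe our reductions with real numbers. Computing examples to $\poly(T)$ bits and probabilities to accuracy $1/\poly(T)$ changes the outcome with probability $o(1)$. A link of total variation $d^A$ is stored as a table. This suffices because $\E_z\sup_{|z'-z|\le\xi}|F(z')-F(z)|=O(d^A\xi)$.

\section{Generating Examples from an Encrypted Key}\label{sec:gen}

For $\bc=(\ba,b)\in\Z_q^{n+1}$, define $\Dec_\s(\bc)=D(b-\ba\cdot\s)$. Here $D(z)=1$ if $z$ is within $q/4$ of $0$ modulo $q$, and $D(z)=-1$ otherwise. The following lemma contains all the cryptography we need. It is proved in Appendix~\ref{app:fhe}.

\begin{lemma}[Sanitized Evaluation]\label{lem:fhe}
There is a randomized algorithm $\mathrm{Eval}$ that takes an instance and a circuit $\mathcal C:\Z_q^n\to\{\pm1\}$, runs in time $\poly(n,d,|\mathcal C|)$, and outputs a vector in $\Z_q^{n+1}$. With probability $1-o_n(1)$, the instance is \emph{good} in the following sense.
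\begin{enumerate}
\item If it is real, there are distributions $\Gamma_{+1},\Gamma_{-1}$ such that $\Dec_\s=\mu$ on the support of $\Gamma_\mu$, and for every $\mathcal C$ the output is $2^{-d}$-close to $\Gamma_{\mathcal C(\s)}$.
\item If it is uniform, there is a distribution $\Gamma$ such that for every $\mathcal C$ the output is $2^{-d}$-close to $\Gamma$.
\end{enumerate}
\end{lemma}

Let $Q=q^h$, and suppose that $n/h\le L\le K\le Q$. Embed $\s$, linearly over $\F_q$, as the coefficients of a polynomial over $\F_Q$ of degree less than $L$. The \emph{shares} $s_1,\dots,s_K\in\F_Q$ are its values at $K$ fixed distinct points. Given $\ba\in\Z_q^n$ and $J\subseteq[K]$ of size $L$, interpolation yields maps $\lambda_j:\F_Q\to\F_q$, which do not depend on $\s$, such that
\begin{equation}\label{eq:share}
\ba\cdot\s=\sum_{j\in J}\lambda_j(s_j).
\end{equation}

A \emph{table} is an array $\X=(\X_{j,i})_{j\in[K],\,i\in\F_Q}$ with cells in $\R^r$. Its \emph{key cells} form the $K\times r$ matrix $\X_\s=(\X_{j,s_j})_{j}$. Let $G:\R^{K\times r}\to[-1,1]$ be given by a randomized circuit that, on input $(\s,\omega)$, outputs a sign of mean $G(\omega)$. It is important that $G$ may depend on $\s$. Write $\mathrm e(z)=e^{2\pi\mathrm iz}$ and $D(z)=\sum_{k\in\Z_q}\widehat D(k)\,\mathrm e(kz/q)$, so that $|\widehat D(k)|\le1$.

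\begin{algorithm}[ht]
\caption{High-Degree Generator}\label{alg:gen}
\begin{algorithmic}[1]
\State Draw a uniform $J\subseteq[K]$ of size $L$. Let $B=\{j<\max J\}\setminus J$.
\State Draw independent standard Gaussian tables $\X^{+},\X^{-}$.
\State Hardwire $\X^+$ and fresh coins to get a circuit $\mathcal C$ mapping $\s$ to a sign $\mu$ of mean $G(\X^+_\s)$.
\State Let $(\ba,b)=\mathrm{Eval}(\mathcal C)$, and compute the maps $\lambda_j$ in~\eqref{eq:share}.
\State Draw $k\in\Z_q$ and $\xi_j\in\R/\Z$ for $j\in J$, uniformly and independently.
\State For $j\in J$ and $i\in\F_Q$, draw a sign $\varepsilon_{j,i}$ of mean $\mathrm{Re}\,\mathrm e(k\lambda_j(i)/q+\xi_j)$.
\State Draw a sign $y$ of mean $\mathrm{Re}\big[\widehat D(k)\,\mathrm e(kb/q+\sum_{j\in J}\xi_j)\big]$.
\State Set $\X_{j,i}$ to $\X_{j,i}^{\varepsilon_{j,i}}$ if $j\in J$, to $\X^-_{j,i}$ if $j\in B$, and to $\X^+_{j,i}$ otherwise.
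\State \Return $(\X,y)$
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:gen}
Let $\beta_0=1/\big(q\,4^L\binom KL\big)$. On a good instance, the output of Algorithm~\ref{alg:gen} is $2^{-d}$-close to a pair $(\X,y)$ in which $\X$ is a standard Gaussian table and
\[
\E[y\mid\X]=\begin{cases}\beta_0\,G^{\hi}(\X_\s)&\text{if the instance is real,}\\0&\text{if the instance is uniform.}\end{cases}
\]
\end{proposition}

\begin{proof}
Suppose first that the instance is real. By Lemma~\ref{lem:fhe} we may assume that $(\ba,b)\sim\Gamma_\mu$, so that it depends on the tables only through $\mu$. Fix $J$.

Condition on the tables, on $\mu$ and on $(\ba,b)$. The phases $\theta_j=k\lambda_j(s_j)/q+\xi_j$ are uniform, independent of each other, and independent of $k$. The sign $\varepsilon_j:=\varepsilon_{j,s_j}$ has mean $\cos2\pi\theta_j$, so these $L$ signs are uniform and independent. By~\eqref{eq:share}, $y$ has mean
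\[
\mathrm{Re}\Big[\widehat D(k)\,\mathrm e\big(k(b-\ba\cdot\s)/q\big)\prod_{j\in J}\mathrm e(\theta_j)\Big].
\]
We have $\E[\mathrm e(\theta_j)]=0$ and $\E[\mathrm e(\theta_j)\cos2\pi\theta_j]=1/2$. Hence $\E[y\prod_{j\in S}\varepsilon_j]$ vanishes for $S\subsetneq J$, and equals $\Dec_\s(\ba,b)/(q2^L)$ for $S=J$. In other words, the conditional mean of $y$ given these signs is $\mu\prod_j\varepsilon_j/(q2^L)$.

Now remove the conditioning. The non-key cells of $\X^\pm$ are independent of the key cells, the signs $\varepsilon_{j,i}$ and $y$, taken jointly. So the non-key cells of $\X$ are standard Gaussian and independent of $(\X_\s,y)$. The signs $\varepsilon_j$ are independent of $(\X^\pm,\mu)$, so $\X_\s$ is standard Gaussian and independent of them.

Given $\X_\s$ and these signs, row $j$ of $\X^+_\s$ is a fresh Gaussian if $j\in B$ or $\varepsilon_j=-1$. Otherwise it equals row $j$ of $\X_\s$. Therefore
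\[
\E[y\mid\X,J]=\frac1{q2^L}\E\Big[G(\X^+_\s)\prod_{j\in J}\varepsilon_j\;\Big|\;\X_\s,J\Big]=\frac1{q4^L}\Big(\prod_{j\in J}(I-E_j)\prod_{j\in B}E_j\,G\Big)(\X_\s).
\]
The function in parentheses is the sum of $G_S$ over the sets $S$ whose $L$ smallest elements form $J$. The table $\X$ is independent of $J$, so averaging over $J$ gives $\beta_0G^{\hi}(\X_\s)$.

If the instance is uniform, we may assume that $(\ba,b)\sim\Gamma$ is independent of the tables. Then $\X$ is standard Gaussian and independent of $y$. Also $\E y=0$, because the $\xi_j$ are uniform.
\end{proof}

Replacing $y$ by a fair coin with a suitable probability gives any strength smaller than $\beta_0$.

\section{Lower Bound for Learning Single-Index Models with RCN}\label{sec:main}

In this section we prove Theorem~\ref{thm:main}. Suppose that a learner succeeds with $m\le d^A$ samples, where
\begin{equation}\label{eq:m}
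m\sigma\le d^{1-\delta}\qquad\text{and}\qquad m\sigma^2\le d^{-\delta}.
\end{equation}
Let $n=\lceil C_1\log d\rceil$ for a large constant $C_1$, and let $Q=q^h$ be the largest power of $q$ not exceeding $d^{\delta/4}$. Set
\[
L=\max\{2,\lceil n/h\rceil\},\qquad K=\lceil12L/\rho\rceil,\qquad R=\lceil1/\delta\rceil,\qquad r=\lfloor(d-R)/(KQ)\rfloor .
\]
Then $K=O(\log\log d)$, $Q\ge d^{\delta/5}$ and $r\ge d^{1-\delta/3}$. In particular, $m\sigma\le rd^{-\delta/2}$.

Below, $\tO$ hides a power of $\log d$. Its exponent and all implied constants may depend on $A,\delta,\rho,C_1$, but not on $C$. We choose $C$ last, so that $\beta\cdot\tO(1)=o(1)$ wherever this product occurs. Note that $3^K$ and $1/\beta_0$ are $\tO(1)$.

We begin with some estimates. Let $F_\tau=U_\tau F-\E F$. For $\|\w\|<1$ and $\gamma=\sqrt{1-\|\w\|^2}$, define
\begin{equation}\label{eq:phi}
\varphi_\w(\x)=\frac1\gamma\,\E_g\big[gF(\w\cdot\x+\gamma g)\big]=\sum_{k\ge1}\sqrt k\,\widehat F(k)\,\|\w\|^{k-1}h_{k-1}\Big(\frac{\w\cdot\x}{\|\w\|}\Big),
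\end{equation}
where $\varphi_{\mathbf 0}=\widehat F(1)$. The part of $F(\w\cdot\x+\gamma g)$ of Hermite degree one in $g$ is $\varphi_\w(\x)\,\gamma g$.

\begin{claim}\label{clm:est}
Let $\tau^2,\|\w\|^2\le\rho/6$ and $0\le i\le3$. The functions $F_\tau^{(i)}$ and $\varphi_\w$ are bounded by $O(1)$, and their squared $L^4$ norms are $O(\Stab_\rho(F))$. If $\w'$ is an orthogonal projection of $\w$, then $\|\varphi_\w-\varphi_{\w'}\|_2^2=O(\|\w-\w'\|^2\,\Stab_\rho(F))$.
\end{claim}

\begin{proof}
The uniform bounds follow from $|F|\le1$, after differentiating the Gaussian kernel. Using $h_k'=\sqrt k\,h_{k-1}$ and hypercontractivity, each squared $L^4$ norm is $O(\sum_{k\ge1}k^3(\rho/2)^k\widehat F(k)^2)=O(\Stab_\rho(F))$. Finally, $\w\cdot\w'=\|\w'\|^2$, so~\eqref{eq:phi} gives
\[
\|\varphi_\w-\varphi_{\w'}\|_2^2=\sum_{k\ge2}k\widehat F(k)^2\big(\|\w\|^{2k-2}-\|\w'\|^{2k-2}\big)\le\|\w-\w'\|^2\sum_{k\ge2}k^2(\rho/6)^{k-2}\widehat F(k)^2.\qedhere
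\]
\end{proof}

\subsection{Peeling Procedure}

The Peeling procedure is given a unit vector $\bv$ and $m$ empty slots for examples. It builds subspaces $\{\mathbf 0\}=V_0\subseteq\dots\subseteq V_R$. We write $\bv_t$ for the projection of $\bv$ onto $V_t$, and put $\varphi_t=\varphi_{\bv_t}$, $\varphi_{-1}=0$ and $\theta_t=2^{t+1}\beta(\varphi_t-\varphi_{t-1})$. The function $\theta_t$ depends only on the component of $\x$ in $V_t$. Round $t=0,\dots,R-1$ has three steps.
\begin{enumerate}
\item Select each empty slot independently with probability $1/2$.
\item Fill each selected slot from the following law $\mathcal S_t$. The label $y$ is a fair sign, and the component of $\x$ in $V_t$ is an independent standard Gaussian. The component in $V_t^\perp$ is $\x^\perp\sim\mathcal N(y\,\theta_t(\x)(\bv-\bv_t),\mathbf I)$.
\item Let $\mathbf z=\sum y\,\theta_t(\x)\,\x^\perp$, summed over these examples, and set $V_{t+1}=V_t+\R\mathbf z$. Abort if $\|\bv_{t+1}\|^2>\rho/12$.
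\end{enumerate}
The output consists of the filled slots and the pairs $(V_t,\bv_t)$.

\begin{lemma}[Removing the Linear Part]\label{lem:peel}
Let $\bv$ be uniformly random.
\begin{enumerate}
\item Given the output, the direction of $\bv-\bv_R$ is uniform in $V_R^\perp$.
\item With probability $1-o(1)$ there is no abort, and $\|\bv_R\|^2=\tO(d^{-\delta})$.
\item Fill the remaining slots independently from $\D[2^R\beta f^*]$, where
\[
f^*(\x)=F(\bv\cdot\x)-\varphi_R(\x)\,(\bv-\bv_R)\cdot\x-\sum_{t<R}(\varphi_t-\varphi_{t-1})(\x)\,(\bv_R-\bv_t)\cdot\x .
\]
Then $\bv$ together with the $m$ examples is $o(1)$-close to $\bv$ together with $m$ independent samples from $\D[\beta F(\bv\cdot\x)]$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $M=\sum\theta_t(\x)^2$, summed over the examples of round $t$. As a function of $\bv$, the likelihood of these examples is proportional to
\[
\exp\big((\bv-\bv_t)\cdot\mathbf z-M(1-\|\bv_t\|^2)/2\big).
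\]
This is determined by the examples, $\bv_t$ and $\bv_{t+1}$. Part 1 follows by induction.

For part 2, let $\Delta_0=1$ and $\Delta_t=\|\bv_t-\bv_{t-1}\|^2$ for $t\ge1$. Condition on $\bv$ and on rounds $0,\dots,t-1$, assuming no abort. Claim~\ref{clm:est} gives $\E M=O(m\sigma\Delta_t)$. Given $M>0$, we have $\mathbf z/\sqrt M=\sqrt M(\bv-\bv_t)+\g$, with $\g$ standard Gaussian in $V_t^\perp$. Split $\g$ into its coordinate $g_1$ along $\bv-\bv_t$ and the remainder $\g'$. Then $\Delta_{t+1}\le(\sqrt M+|g_1|)^2/\|\g'\|^2$. Using~\eqref{eq:m}, we get
\[
\E\Delta_{t+1}=O\big((\E M+1)/d\big)=O(d^{-\delta}\Delta_t+1/d).
\]
Apply Markov's inequality with a factor $\log d$ in each of the $R=O(1)$ rounds. With probability $1-o(1)$,
\begin{equation}\label{eq:Delta}
\Delta_t=\tO(d^{-t\delta}+1/d)\qquad\text{for all }1\le t\le R.
\end{equation}
Since $\|\bv_t\|^2=\Delta_1+\dots+\Delta_t$, part 2 follows.

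For part 3, define
\[
f_t(\x)=2^t\beta\Big(F(\bv\cdot\x)-\sum_{i<t}(\varphi_i-\varphi_{i-1})(\x)\,(\bv-\bv_i)\cdot\x\Big).
\]
Hybrid $t$ runs rounds $0,\dots,t-1$ and fills the other slots from $\D[f_t]$. Hybrid $0$ is the true distribution. To compare hybrids $t$ and $t+1$, condition on $\bv$ and on rounds $0,\dots,t-1$. This fixes both $f_t$ and $f_{t+1}$. In hybrid $t+1$, the slots still empty thus receive independent samples from $\frac12\mathcal S_t+\frac12\D[f_{t+1}]$.

Put $\zeta=(\bv-\bv_t)\cdot\x$, so that $f_t=\frac12\theta_t\zeta+\frac12f_{t+1}$. Outside an event of negligible probability under all the laws involved, the linear forms $(\bv-\bv_i)\cdot\x$ are at most $\log d$ in absolute value. There, $f_t$, $f_{t+1}$ and $\theta_t\zeta$ lie in $[-1/2,1/2]$, and the density of $\mathcal S_t$ relative to $\D[0]$ is
\[
\exp\big(y\theta_t\zeta-\theta_t^2\|\bv-\bv_t\|^2/2\big)=1+y\theta_t\zeta+O\big(\theta_t^2(1+\zeta^2)\big).
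\]
Under $\D[0]$, $\zeta$ is independent of $\theta_t$, and $\E\theta_t^4=O(\sigma^2)$ by Claim~\ref{clm:est}. The mixture is therefore at squared Hellinger distance $O(\sigma^2)+d^{-\omega(1)}$ from $\D[f_t]$. By~\eqref{eq:m} and part 2, consecutive hybrids are $o(1)$-close.

Finally, $f_R-2^R\beta f^*=2^R\beta(\varphi_R-\varphi_{R-1})\,(\bv-\bv_R)\cdot\x$ has squared norm $O(\sigma\Delta_R)$. By~\eqref{eq:Delta}, $m\sigma\Delta_R=\tO(d^{-\delta})=o(1)$, so we may replace $f_R$ by $2^R\beta f^*$.
\end{proof}

\subsection{Choosing the Direction to Fit the Noise}

Fix an output of Peeling without abort. Write $V=V_R$ and $\gamma=\sqrt{1-\|\bv_R\|^2}$, and let $\x_V$ be the component of $\x$ in $V$. Let $\bO$ be an isometric embedding of the space of tables into $V^\perp$. It exists because $KQr\le d-R$. The table of an example $\x$ is $\X=\bO^\top\x$.

For a unit vector $\bu\in\R^r$, let $\mathbf T(\s,\bu)$ be the table with $\bu/\sqrt K$ in every key cell and zero elsewhere. We use hidden directions of the form
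\begin{equation}\label{eq:v}
\bv=\bv_R+\gamma\,\bO\,\mathbf T(\s,\bu).
\end{equation}
The vector $\omega=\X_\s\bu\in\R^K$ is standard Gaussian, and $(\bv-\bv_R)\cdot\x=\zeta(\omega):=\gamma K^{-1/2}\sum_j\omega_j$. Let
\[
G(\x_V,\omega)=F\big(\bv_R\cdot\x+\zeta(\omega)\big),
\]
and take its Efron--Stein decomposition in $\omega$ for each fixed $\x_V$.

Fix a smooth odd function $\psi$ with $\psi(z)=z$ for $|z|\le\log d$, with $|\psi|\le2\log d$, and with its first three derivatives bounded by $O(1)$. Define
\[
\Lambda=G^{\lo}-\varphi_R(\x)\,\psi(\zeta),\qquad f_{\rm pub}=G_\emptyset-\sum_{t<R}(\varphi_t-\varphi_{t-1})(\x)\,(\bv_R-\bv_t)\cdot\x .
\]
The function $f_{\rm pub}$ depends only on $\x_V$ and on the output of Peeling. Whenever $|\zeta|\le\log d$,
\begin{equation}\label{eq:split}
f^*=f_{\rm pub}+\Lambda+G^{\hi}.
\end{equation}

\begin{claim}\label{clm:Lambda}
The function $\Lambda$ and its derivatives in $\omega$ of order at most three are bounded by $\tO(1)$, and have squared $L^4$ norms $\tO(\Stab_\rho(F))$. The Hermite weight of $\Lambda$ in $\omega$ is zero at degree $0$ and negligible at degree $1$.
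\end{claim}

\begin{proof}
For $|S|<L$, we have $\E[G\mid\x_V,\omega_S]-\E F=F_\tau(z_S)$. Here $z_S$ is a unit linear form in $(\x_V,\omega)$, and $\tau^2=\|\bv_R\|^2+\gamma^2|S|/K\le\rho/6$. By inclusion-exclusion, $G^{\lo}$ is a signed sum of at most $3^K$ such functions. The norm bounds now follow from Claim~\ref{clm:est}.

Both terms of $\Lambda$ have mean zero over $\omega$. Since $L\ge2$, the degree-one part of $G^{\lo}$ is that of $G$, namely $\varphi_R\zeta$. Lastly, $\|\varphi_R\cdot(\zeta-\psi(\zeta))\|_2$ is negligible.
\end{proof}

Let $\beta'=3\cdot2^R\beta$. The next lemma is the source of the factor $d$ in Theorem~\ref{thm:main}.

\begin{lemma}[Efficient Quiet Planting]\label{lem:plant}
Fix $\bO$, $\s$ and $m'\le m$. The following two laws of $\bu$ together with $m'$ examples are $o(1)$-close.
\begin{enumerate}
\item Draw $\bu$ uniformly. Then draw the examples from $\D[\beta'\Lambda(\x_V,\X_\s\bu)]$.
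\item Draw the examples from $\D[0]$. Then obtain $\bu$ from $\s$ and the examples by a randomized procedure $\mathrm{Fit}$.
\end{enumerate}
With probability $1-o(1)$, a circuit of size $\poly(d)$ computes the output of $\mathrm{Fit}$ to any prescribed inverse-polynomial accuracy.
\end{lemma}

We use the following guarantee for Langevin dynamics.

\begin{fact}[\cite{Dal17}]\label{fact:lmc}
Let $\Psi:\R^r\to\R$ satisfy $\frac12\mathbf I\preceq\nabla^2\Psi\preceq2\mathbf I$ and $\nabla\Psi(\mathbf 0)=\mathbf 0$. Start from $\mathcal N(\mathbf 0,\mathbf I/2)$ and iterate $\g\gets\g-\alpha\nabla\Psi(\g)+\mathcal N(\mathbf 0,2\alpha\mathbf I)$. For a suitable step size $\alpha=1/\poly(r/\xi)$, the law after $\poly(r/\xi)$ steps is $\xi$-close to the law with density proportional to $e^{-\Psi}$.
\end{fact}

\begin{proof}[Proof of Lemma~\ref{lem:plant}]
By Claim~\ref{clm:Lambda}, $|\beta'\Lambda|=o(1)$ everywhere. Define
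\[
H(\bu)=\sum_{\ell\le m'}\log\big(1+\beta'y^{(\ell)}\Lambda(\x_V^{(\ell)},\X_\s^{(\ell)}\bu)\big).
\]
In the first experiment, the examples have density $\mathcal L=\E_\bu e^{H(\bu)}$ relative to $\D[0]^{\otimes m'}$, and the posterior of $\bu$ is proportional to $e^H$. It suffices to show that $\mathcal L$ is close to $1$ and that this posterior can be sampled.

Let $W_k$ be the degree-$k$ Hermite weight of $\Lambda$ in $\omega$. For unit vectors $\bu,\bu'$, the Gaussians $\X_\s\bu$ and $\X_\s\bu'$ are $(\bu\cdot\bu')$-correlated. Under $\D[0]^{\otimes m'}$, Claim~\ref{clm:Lambda} therefore gives
\[
\E\mathcal L^2=\E_{\bu,\bu'}\Big(1+\beta'^2\sum_kW_k(\bu\cdot\bu')^k\Big)^{m'}\le(1+o(1))\,\E_{\bu,\bu'}\exp\big(\tO(m\sigma)\,(\bu\cdot\bu')^2\big).
\]
The even moments of $\bu\cdot\bu'$ are at most those of $\mathcal N(0,1/r)$, and $\tO(m\sigma)=o(r)$. Hence $\E\mathcal L^2=1+o(1)$, and the examples in the two experiments are $o(1)$-close.

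To sample the posterior we use a uniform bound, proved in Appendix~\ref{app:flat}.

\begin{claim}\label{clm:flat}
With probability $1-o(1)$ over examples from $\D[0]$,
$\sup_{\|\bu\|=1}\big(|H(\bu)|+\|\nabla H(\bu)\|+\|\nabla^2H(\bu)\|_{\rm op}\big)=o(r)$.
\end{claim}

Fix a smooth $\chi:[0,\infty)\to[0,1]$ that is $0$ on $[0,1/4]$ and $1$ on $[1/2,\infty)$. Let
\[
\Psi(\g)=\|\g\|^2/2-\chi(\|\g\|/\sqrt r)\,H(\g/\|\g\|).
\]
On $\|\g\|\ge\sqrt r/4$, the maps $\g/\|\g\|$ and $\chi(\|\g\|/\sqrt r)$ have first derivatives $O(r^{-1/2})$ and second derivatives $O(1/r)$ in operator norm. By Claim~\ref{clm:flat} and the chain rule, $\|\nabla^2\Psi-\mathbf I\|_{\rm op}=o(1)$ everywhere. Also $\nabla\Psi(\mathbf 0)=\mathbf 0$.

The procedure $\mathrm{Fit}$ applies Fact~\ref{fact:lmc} with $\xi=1/d$ and returns $\g/\|\g\|$. If $\chi$ were identically $1$, the direction of a sample from $e^{-\Psi}$ would be an exact posterior sample. The cutoff changes the density only on $\|\g\|\le\sqrt r/2$. This ball has Gaussian measure $e^{-\Omega(r)}$, and hence measure $e^{-\Omega(r)+o(r)}$ with or without the cutoff. So the output is $o(1)$-close to the posterior. Finally, the map $\g\mapsto\g-\alpha\nabla\Psi(\g)$ is non-expansive, so rounding errors accumulate only additively.
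\end{proof}

\subsection{The Reduction}

\begin{algorithm}[ht]
\caption{Distinguisher for Circular LWE}\label{alg:main}
\begin{algorithmic}[1]
\State Run Peeling on a uniformly random unit vector, and discard that vector. Reject on abort.
\State Draw a uniformly random isometric embedding $\bO$ into $V^\perp$.
\State Assign each empty slot uniformly at random to one of the groups \emph{public}, \emph{low} and \emph{high}.
\State Fill the public slots from $\D[\beta'f_{\rm pub}]$ and the low slots from $\D[0]$.
\State Hardwire the low examples and one draw of coins into $\mathrm{Fit}$, giving a circuit $\s\mapsto\bu(\s)$.
\For{each high slot}
\State Draw a standard Gaussian $\x_V$.
\State Draw $(\X,y)$ from Algorithm~\ref{alg:gen} at strength $\beta'$, for the function $\mathbf Y\mapsto G(\x_V,\mathbf Y\bu(\s))$.
\State Store $(\x,y)$, where $\x$ is $\x_V+\bO\X$ plus a standard Gaussian in the remaining directions.
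\EndFor
\State Run the learner on the $m$ examples to get $\widehat\bv$.
\State Accept if $Z:=\sum_{j\le K}\max_i\|(\bO^\top\widehat\bv)_{j,i}\|^2$ is at least $d^{-\delta/10}/4$.
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We have $\beta'\le\beta_0$, so Algorithm~\ref{alg:main} is well defined. It never uses $\s$, since $\bu(\s)$ appears only inside the circuits passed to $\mathrm{Eval}$. The constant $C_1$ affects its size only through factors $\tO(1)$, so the size is $d^{O(A)}$ for large $d$. We fix $C_1$ so that this is at most $2^{cn}$. We may assume that the instance is good.

\emph{Real instance.} Consider the following ideal experiment. After Peeling, draw $\bO$ and $\bu$ uniformly and define $\bv$ by~\eqref{eq:v}. Then fill the three groups from $\D[\beta'f_{\rm pub}]$, $\D[\beta'\Lambda]$ and $\D[\beta'G^{\hi}]$.

The vector $\bO\,\mathbf T(\s,\bu)$ is uniform on the unit sphere of $V^\perp$. By part 1 of Lemma~\ref{lem:peel}, $\bv$ has the same joint law with the output of Peeling as the discarded vector. The three label means are clipped only with negligible probability. So by~\eqref{eq:split}, their uniform mixture is negligibly close to $\D[2^R\beta f^*]$. By part 3 of Lemma~\ref{lem:peel}, the learner achieves $|\widehat\bv\cdot\bv|\ge d^{-\delta/20}$ in the ideal experiment with probability at least $1/2-o(1)$.

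Algorithm~\ref{alg:main}, with $\bu=\bu(\s)$, is $o(1)$-close to this experiment, up to the rounding discussed in Section~\ref{sec:prelim}. For $\bu$ and the low group, this is Lemma~\ref{lem:plant}. Now condition on the low group and the coins of $\mathrm{Fit}$, which fixes $\bu$. Averaging over row $j$ of $\mathbf Y$ amounts to averaging over $\omega_j$. Hence Proposition~\ref{prop:gen} shows that the high examples are independent and $2^{-d}$-close to $\D[\beta'G^{\hi}]$.

By~\eqref{eq:v} and Cauchy--Schwarz, $|\widehat\bv\cdot\bv|\le\|\bv_R\|+\sqrt Z$. Since $\|\bv_R\|=\tO(d^{-\delta/2})$, the distinguisher accepts with probability at least $1/2-o(1)$.

\emph{Uniform instance.} By Proposition~\ref{prop:gen}, up to an error $m2^{-d}$, the high examples are independent samples from $\D[0]$. Given the output of Peeling, the learner's input is then independent of $\bO$. Each $\|(\bO^\top\widehat\bv)_{j,i}\|^2$ is the squared length of the projection of $\widehat\bv$ onto a uniformly random $r$-dimensional subspace of $V^\perp$. It exceeds $2r/(d-R)$ with probability $e^{-\Omega(r)}$. With probability $1-o(1)$, we thus have $Z\le2/Q\le2d^{-\delta/5}$, and the distinguisher rejects.

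The advantage is at least $1/2-o(1)$, which contradicts Assumption~\ref{ass}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:half}]
Let $F(z)=\sign(z-t)$, where $\Pr[z\ge t]=p$, and let $f(\x)=F(\bv\cdot\x)$. A hypothesis $h$ of error at most $\eta+\eps$ has $\Pr[h\ne f]\le p/10$. Standard Gaussian tail estimates give $\E[f\x]=(2+o(1))pt\,\bv$. They also give $\E[|g|\mathbf 1_{\mathcal E}]\le(1+o(1))pt/10$ for a standard Gaussian $g$ and any event $\mathcal E$ of probability at most $p/10$. Hence $\|\E[(h-f)\x]\|\le(1+o(1))pt/5$. We can estimate $\E[h\x]$ from $\poly(d/p)$ unlabeled Gaussians that we draw ourselves. This gives overlap at least $1/2$ in time $d^{O(A)}$, with no further samples.

Take $\rho=\delta/(20A)$. By hypercontractivity, $\Stab_\rho(F)\le4p^{2/(1+\rho)}\le4p^2d^{\delta/10}$. So $\sigma\le400\eps^2d^{\delta/10}$ and $\min\{d,1/\sigma\}\ge d^{1-\delta/10}/4$. Theorem~\ref{thm:main}, applied with $\delta/2$ and $O(A)$, gives $m\ge d^{1-7\delta/10}/(1600\eps^2)\ge d^{1-\delta}/\eps^2$.
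\end{proof}

\section{From Noise-Tolerant Algorithms to Statistical Queries}

\begin{proof}[Proof of Theorem~\ref{thm:kearns}]
Take $\beta=1/T$, so that the detector has size at most $T^{2A}$ and uses $m\le T^{2A}$ samples. Let $n=\lceil C_1\log T\rceil$, and let $Q=q^h$ be the largest power of $q$ not exceeding $d^{1/4}$. Put $L=\lceil n/h\rceil$ and $K=\lfloor LT^{1/(4L)}\rfloor$. Since $\log q=\Theta(\log\log T)=o(\log d)$,
\[
L=\Theta\Big(\frac{\log T\log\log T}{\log d}\Big)=o(\log T),\qquad K=d^{o(1)},\qquad\rho:=\frac LK\le T^{-1/(8L)} .
\]
It follows that $K\le Q$ and $KQr\le d$. Moreover, $1/\beta_0\le q(4e)^LT^{1/4}\le T/2$.

Let $G(\omega)=F(K^{-1/2}\sum_j\omega_j)$, where $\omega_j\in\R^r$. We identify $\x\in\R^d$ with a table padded by independent Gaussians. Then $G(\X_\s)=F(\mathbf U\x)$ for a matrix $\mathbf U$ with orthonormal rows. Each set of size less than $L$ lies in a set $J$ of size $L$, so
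\[
\|G^{\lo}\|_2^2\le\sum_{|J|=L}\mathrm{Var}\big(\E[G\mid\omega_J]\big)=\binom KL\Stab_\rho(F)\le T\,\Stab_\rho(F).
\]

Generate each example with probability $1/2$ from Algorithm~\ref{alg:gen} at strength $2\beta$, and otherwise from $\D[2\beta\E F]$. We use a circuit for $F$ with $L^1$ error $T^{-3A}$, which changes the $m$ examples with probability $o(1)$. By Proposition~\ref{prop:gen}, a uniform instance yields $\D[\beta\E F]$ and a real instance yields $\D[\beta(G-G^{\lo})]$, up to a total error $o(1)$.

Suppose that $\Stab_\rho(F)\le T^{-2A}$. Then $m\beta^2\|G^{\lo}\|_2^2\le1/T$, so the examples from a real instance are $o(1)$-close to samples from $\D[\beta F(\mathbf U\x)]$. The detector then gives a distinguisher of size $T^{O(A^2)}$ with advantage $1/3-o(1)$. For large $C_1$ this contradicts Assumption~\ref{ass}. Hence $\Stab_\rho(F)>T^{-2A}$. The degrees above $k=\lceil24AL\rceil$ contribute at most $\rho^k\le T^{-3A}$, which proves the first statement.

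There are at most $(d+1)^k=T^{O(\log\log T)}$ Hermite basis polynomials on $\R^d$ of degree $1,\dots,k$. For every $\mathbf U$, one of them has correlation at least $\tau=T^{-O(\log\log T)}$ in absolute value with $F(\mathbf U\x)$. Clipping such a polynomial at $\pm4/\tau$ changes its correlation with any $[-1,1]$-valued function by at most $\tau/4$. We query the correlation of $y$ with each clipped polynomial. Under $\D[\beta\E F]$ all of these are at most $\beta\tau/4$ in absolute value. Under $\D[\beta F(\mathbf U\x)]$ one of them is at least $3\beta\tau/4$. After rescaling the queries to $[-1,1]$, tolerance $\beta\tau^2/32$ suffices.
\end{proof}

\section{Conclusion}

Under the exponential hardness of circular LWE, noise stability lower bounds the sample complexity of every efficient learner for a Gaussian single-index model with RCN. For halfspaces, the resulting bound of $d^{1-\delta}/\eps^2$ matches the known algorithm.

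Several questions remain. Can the noise rate be a fixed constant, and can plain LWE replace circular LWE? Does the bound $d^{1-\delta}/\sigma$ persist for $\sigma>1/d$? For links whose first nonzero Hermite coefficient has constant degree $k\ge3$, restricted models predict a dependence $d^{k/2}$~\cite{DPLB24}, and our reduction does not reach it.

\appendix
\section*{Appendix}
\paragraph{Organization.} Appendix~\ref{app:fhe} constructs the evaluation procedure. Appendix~\ref{app:flat} proves the uniform bound on the log-likelihood. Appendix~\ref{app:massart} treats Massart noise.

\section{Omitted Content from Section~\ref{sec:gen}}\label{app:fhe}

\begin{proof}[Proof of Lemma~\ref{lem:fhe}]
The \emph{phase} of $(\ba,b)$ is $b-\ba\cdot\s$. Let $\bc_{+1}=(\mathbf 0,0)$ and $\bc_{-1}=(\mathbf 0,\lfloor q/2\rfloor)$. With probability $1-o(1)$, all errors in a real instance are at most $n$ in absolute value, and we assume this.

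\emph{Evaluation.} Let $\mathbf G^{-1}(\bc)\in\{0,1\}^N$ be the binary expansion of $\bc$. Define
\[
\mathrm{Mux}_\ell(\bc,\bc')=\bc+\mathbf C_\ell\,\mathbf G^{-1}(\bc'-\bc).
\]
Its phase is within $Nn$ of the phase of $\bc$ if $\s[\ell]=0$, and of the phase of $\bc'$ if $\s[\ell]=1$.

Fix any two vectors $\bc,\bc'$ and a binary gate $\circ$. As a function of the bits of $\s$, the sign $\mu=\Dec_\s(\bc)\circ\Dec_\s(\bc')$ is computed by a branching program of length $nw$ and width $q^2$. Its state is the pair of partial inner products. Label each final state by $\bc_{+1}$ or $\bc_{-1}$ according to its output. Working backwards, label each state that reads bit $\ell$ by $\mathrm{Mux}_\ell$ of the labels of its two successors. The label of the initial state has phase within $n^2wN=o(q)$ of that of $\bc_\mu$.

We can thus evaluate $\mathcal C$ gate by gate, starting from the encrypted key bits $\mathrm{Mux}_\ell(\bc_{+1},\bc_{-1})$. Let $\mathrm{Refresh}(\bc)$ denote the evaluation of the identity gate on $\bc$.

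\emph{Sanitization.} After evaluating $\mathcal C$, the algorithm $\mathrm{Eval}$ applies the following step $d$ times:
\[
\bc\gets\mathrm{Refresh}(\bc)+\mathbf P\mathbf r+(\mathbf 0,e').
\]
Here $\mathbf r\in\{0,1\}^{2N}$ and $e'\in[-q/8,q/8]\cap\Z$ are uniform. By the leftover hash lemma and Markov's inequality, the following holds with probability $1-o(1)$ over the instance. In the real case, the first $n$ coordinates of $\mathbf P\mathbf r$ are $o(1)$-close to uniform. In the uniform case, all $n+1$ coordinates are.

In the real case, a step preserves $\mu=\Dec_\s(\bc)$. Given $\mathbf r$, the new phase is that of $\bc_\mu$, plus $e'$, plus a fixed shift of size $o(q)$. The shift changes its law by $o(1)$. So the new vector is $o(1)$-close to one whose first $n$ coordinates are uniform, and whose phase is independent of them with a law that depends only on $\mu$.

Hence any two starting vectors with the same decryption can be coupled to meet in one step with probability at least $1/2$. After $d$ steps their laws are $2^{-d}$-close, and we let $\Gamma_\mu$ be the law obtained from $\bc_\mu$. In the uniform case, the same coupling applies to any two starting vectors.
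\end{proof}

\section{Omitted Content from Section~\ref{sec:main}}\label{app:flat}

\begin{proof}[Proof of Claim~\ref{clm:flat}]
Fix unit vectors $\bu,\e\in\R^r$ and $i\in\{0,1,2\}$. The $i$-th derivative of $H$ at $\bu$ in direction $\e$ is a sum of $m'$ independent copies of
\[
Y=\frac{\mathrm d^i}{\mathrm d\alpha^i}\Big|_{\alpha=0}\log\big(1+\beta'y\,\Lambda(\x_V,\X_\s\bu+\alpha\X_\s\e)\big).
\]
Let $\Theta=\beta'(|\Lambda|+\|\nabla_\omega\Lambda\|+\|\nabla^2_\omega\Lambda\|_{\rm op})$, evaluated at $(\x_V,\X_\s\bu)$, and let $\Xi=1+\|\X_\s\e\|^2$. By Claim~\ref{clm:Lambda}, $\|\Theta\|_\infty=\tO(\beta)=o(1)$ and $\|\Theta\|_4^2=\tO(\sigma)$. Since $\X_\s\e$ is standard Gaussian in $\R^K$, we have $\|\Xi\|_{2k}=O(Kk)$.

The chain rule gives $|Y|=O(\Theta\,\Xi)$. Averaging the logarithm over the fair sign $y$ gives $\frac12\log(1-\beta'^2\Lambda^2)$, so $|\E_yY|=O(\Theta^2\Xi)$. By Cauchy--Schwarz, $|\E Y|=\tO(\sigma)$, and for every $k\ge2$,
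\[
\E|Y|^k\le O(1)^k\,\|\Theta\|_\infty^{k-2}\,\|\Theta\|_4^2\,\|\Xi\|_{2k}^k\le k!\cdot\tO(\sigma)\cdot\tO(\beta)^{k-2}.
\]
By Bernstein's inequality, with probability $1-2e^{-t}$ the sum has absolute value at most
\[
\tO\big(m\sigma+\sqrt{m\sigma t}+\beta t\big).
\]
Take $t=r\log^2d$. Since $m\sigma\le rd^{-\delta/2}$ and $\beta\cdot\tO(1)=o(1)$, this bound is $o(r)$.

A union bound extends it to all pairs $(\bu,\e)$ in a net of any inverse-polynomial mesh, since such a net has size $e^{O(r\log d)}$. With probability $1-o(1)$, all the matrices $\X_\s^{(\ell)}$ have norm at most $d$. By the bound on third derivatives in Claim~\ref{clm:Lambda}, the sums are then $\poly(d)$-Lipschitz in $(\bu,\e)$. So the bound holds for all unit vectors $\bu,\e$.
\end{proof}

\section{Lower Bound for Massart Halfspaces}\label{app:massart}

\begin{proof}[Proof of Corollary~\ref{cor:massart}]
As in~\cite{DKKTZ22}, we choose the noise rates so that low-degree moments vanish. Let $f(z)=\sign(z-t)$, where $\Pr[z\ge t]=p=1/d$. Put $k=\lfloor(\ln d)/5\rfloor$ and $I=[-3\sqrt k,3\sqrt k]$.

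For a polynomial $P$ of degree at most $k$, hypercontractivity gives
\[
\E[P^2\mathbf 1_{I^c}]\le3^k\Pr[I^c]^{1/2}\|P\|_2^2\le\|P\|_2^2/2.
\]
So the map sending $P$ to the part of $P\mathbf 1_I$ of degree at most $k$ has an inverse of norm at most $2$. By H\"older's inequality and hypercontractivity, the part of $f$ of degrees $1,\dots,k$ has norm at most $2\cdot3^{k/2}p^{3/4}$. Let $P$ be its preimage. Cram\'er's inequality $|h_i(z)|\le2e^{z^2/4}$ gives
\[
\|P\mathbf 1_I\|_\infty\le8\sqrt{k+1}\,e^{9k/4}\,3^{k/2}p^{3/4}\le1/2
\]
for large $d$. The link $F=(f-P\mathbf 1_I)/2$ therefore has no Hermite weight in degrees $1,\dots,k$. It has the sign of $f$, and $1/4\le|F|\le3/4$. It is computable to $L^1$ error $\xi$ by a circuit of size $\poly(d/\xi)$.

The law $\D[\beta F(\bv\cdot\x)]$ is a halfspace with Massart noise, with $1-2\eta=\beta/4$. Run the learner with $\eps=\beta p/8$. On success, its hypothesis $h$ satisfies
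\[
\E[hy]\ge\beta\,\E|F|-2\eps\ge\beta|\E F|+\beta p/4.
\]
Under $\D[\beta\E F]$, every hypothesis has $\E[hy]\le\beta|\E F|$. Repeating the learner a constant number of times and validating on fresh samples thus detects $F$ in time $T(d)\,\poly(d/\beta)$.

We may assume that $d\le T\le d^{\log d}$. Theorem~\ref{thm:kearns} then forces $\log T\log\log T=\Omega(k\log d)=\Omega(\log^2d)$, which is the claimed bound.
\end{proof}

\end{document}
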